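\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\p}{\mathrm{p}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bd}{\bar\delta}
\newcommand{\bz}{\bar z}
\newcommand{\bzeta}{\bar\zeta}
\newcommand{\tu}{\tilde u}
\newcommand{\tv}{\tilde v}
\newcommand{\tth}{\tilde\theta}
\newcommand{\rh}{\rho_{\mathrm{h}}}
\allowdisplaybreaks

\title{Underway Docking of Underactuated Surface Vessels:\\
A Short Proof by Differentiating the Heading Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Krsti\'c and Pettersen proved that a ship driven only by a surge force and a
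yaw moment docks to a moving leader from astern, $\kappa$-exponentially and
with inputs that converge to the leader's. Their theorem assumes equal hulls,
a bounded and sufficiently smooth leader motion whose turning and acceleration
are limited relative to its forward speed, and zero-sideslip points that do
not coincide initially. We give a shorter proof, for the same feedback and
under the same hypotheses. We keep their Lyapunov function and replace the
estimates that lead from it to the theorem. The smooth functions of the
normalized state that vanish at docking are closed under time
differentiation, and the normalized heading error is one of them. The
yaw-rate and yaw-acceleration estimates follow by differentiating it, with no
estimate of the singular steering law. One complex identity carries the result
to the hulls. The proof also reaches the limiting decay rate, the smaller of
the least gain and the hull's damping rate, whenever these two differ.
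\end{abstract}

\section{Introduction}

\citet{kp} designed a feedback under which a ship without sway actuation
joins a moving ship from directly behind, and proved that it does so
exponentially. In this paper we leave their feedback and their hypotheses as
they are, and simplify the proof.

\paragraph{The docking theorem.}
The main result of \citet{kp} is their Theorem~3, for a follower with a surge
force and a yaw moment as inputs. Their Theorems~1 and~2 are its versions for
unicycles and for speed and yaw-rate inputs. Each ship carries a zero-sideslip
point, which moves as a unicycle. The hulls are equal, the leader's point
keeps a speed above a positive bound, and the two points start apart. The
docking error contains the bearing divided by a weight that vanishes with the
range, and heading and yaw-rate errors divided by the square of that weight.
Its decay therefore fixes the direction of arrival.

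\paragraph{What a proof has to supply.}
The theorem rests on four facts:
(P1) the backstepping errors decay exponentially, at a rate that does not
depend on the initial condition;
(P2) they bound the normalized tracking errors in which the theorem is stated,
and are bounded by them;
(P3) the speeds and positions of the hulls converge along with the
zero-sideslip points; and
(P4) the inputs converge to the leader's, although the feedback divides by a
range that tends to zero.

\paragraph{Parking: (P1), (P3) and (P4) for a target at rest.}
\citet{pos} introduce the zero-sideslip point and an energy of the surge and
sway speeds. Their feedback is continuous in the polar variables at zero
range, so the inputs converge with the state. \citet{bike} park a bicycle
exponentially in range-normalized coordinates, which are singular in the
manner of \citet{astolfi}. They bound the inputs by estimating the formulas of
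the feedback.

\paragraph{Pursuit: bounded inputs in place of (P4).}
\citet{wk} capture a moving unicycle in finite time, along its heading. Their
steering law divides by the range. They show that it stays bounded through
separate differential inequalities for the ratios of the angles to the range.

\paragraph{Docking: (P1)--(P4), one quantity at a time.}
The only proof of the docking theorem that we know is that of
\citet[Appendix~A]{kp}. For (P1) it splits the motion into a far and a near
phase and estimates the length of the first. For (P2) it introduces a second
yaw-rate reference $r_{\rm ref}$, expands the normalized offset $G$ between
the two references, and checks that each term vanishes at docking. For (P4) it
introduces a further offset $\Gamma$, bounds $\Gamma$, its partial derivatives
and the time derivative of $G$, and expands both input errors.

\paragraph{Gap.}
These offsets measure the steering law against the leader's turning. But the
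yaw-rate error is the first derivative of the heading error, and the yaw-moment
error is its second derivative up to the drift of the hull. They need no
separate treatment if the heading error is known to be small in a sense that
survives differentiation.

\paragraph{Contributions.}
The proof given here supplies such a sense.
\begin{itemize}
\item \emph{One calculation for (P2) and the yaw part of (P4).}
Smooth functions of the normalized state that vanish at docking remain so when
differentiated along the closed loop (Lemma~\ref{lem:err}). We check that the
normalized heading error is such a function, and differentiate. The quantities
$r_{\rm ref}$, $G$ and $\Gamma$, and all their estimates, disappear. The
steering law is used only to write down the closed loop.

\item \emph{One identity for (P3) and the surge part of (P4).}
The identity \eqref{eq:arm}, which makes the zero-sideslip point a unicycle,
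is subtracted between the two ships. The resulting linear equation bounds the
speed errors and their derivatives.

\item \emph{No phases in (P1), and the limiting rate.}
Integrating the Lyapunov inequality twice gives decay at the least gain
$\lambda$. For ships with damping rate $\mu\neq\lambda$ we obtain the rate
$\min\{\lambda,\mu\}$ itself, where \citet{kp} obtain every smaller rate. For
$\mu=\lambda$ we obtain their range of rates.
\end{itemize}
Theorems~\ref{thm:uni}--\ref{thm:dyn} below are Theorems~1--3 of \citet{kp},
with this endpoint added. Appendix~\ref{app:proof} proves them from the
equations of motion and uses no result of that paper. Its two supplements, on
the heading at arrival (Proposition~1) and on an offset docking point and
unequal hulls (Lemma~1 and Theorem~4), are not reproved here.

\subsection*{Nomenclature}

Our $\rho$, $\delta$, $\gamma$ always refer to two unicycles. For ships they
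are the $\rho_a$, $\delta_a$, $\gamma_a$ of \citet{kp}, whose $\rho$ and
$u_{\min}$ are our $\rh$ and $w_{\min}$.

\medskip\noindent
\begin{tabular}{@{}ll@{}}
$\p,\ \e$ & Subscripts of the follower and of the leader.\\
$P,\ Z,\ \psi$ & Pivot point and zero-sideslip point, in $\mathbb C$; heading.\\
$u,\ v,\ r$ & Surge speed, sway speed, yaw rate.\\
$u_a,\ w$ & Forward speeds of $Z_\p$ and of $Z_\e$.\\
$\rho,\ \rh$ & The distances $|Z_\e-Z_\p|$ and $|P_\e-P_\p|$.\\
$\delta,\ \gamma,\ \theta$ & Bearing, line-of-sight angle, heading error.\\
$\ell,\ m,\ \sigma$ & Normalization length; weight; $\sigma=m/\ell$.\\
$\lambda,\ \mu,\ \nu$ & Least gain; damping rate of the hull; decay rate.
\end{tabular}

\section{Unicycle following}\label{sec:uni}

Two unicycles obey $\dot Z_\p=u_ae^{i\psi_\p}$, $\dot\psi_\p=r_\p$ and
$\dot Z_\e=w(t)e^{i\psi_\e}$, $\dot\psi_\e=r_\e(t)$. Write
$Z_\e-Z_\p=\rho\,e^{i(\psi_\e+\delta)}$, $\theta=\psi_\p-\psi_\e$ and
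$\gamma=\delta-\theta$. All angles are real-valued and continuous in time.
For $\rho>0$,
\begin{equation}\label{eq:uni}
\dot\rho=w\cos\delta-u_a\cos\gamma,\qquad
\rho\,(\dot\delta+r_\e)=u_a\sin\gamma-w\sin\delta,\qquad
\dot\theta=r_\p-r_\e .
\end{equation}
The errors and the control laws in this and the following sections are those
of \citet{kp}.

\subsection{Range-normalized errors}

Fix a length $\ell>0$ and gains $k_1,k_2,c,k_r>0$, and put
\begin{equation}\label{eq:weight}
\sigma=\frac{\rho}{\rho+\ell},\qquad
m=\ell\sigma=(1-\sigma)\rho,\qquad
a=w+k_1m,\qquad
\kappa_\e=\frac{r_\e}{w}.
\end{equation}
Then $\dd m/\dd\rho=(1-\sigma)^2$. The normalized bearing is $\bd=\delta/m$.
The normalized heading and yaw rate, and their references, which are functions
of $(\rho,t)$, are
\begin{subequations}\label{eq:norm}
\begin{align}
\bar\theta&=\frac{\theta+\rho\kappa_\e}{m^2},&
\bar\theta^\ast&=\frac{k_1\kappa_\e}{(1-\sigma)\,a},\label{eq:nth}\\
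\bar r&=\frac1{m^2}\,\frac{\dd}{\dd t}\bigl(\theta+\rho\kappa_\e\bigr),&
\bar r^\ast&=(\partial_t-k_1m\,\partial_\rho)\,\bar\theta^\ast
-2k_1(1-\sigma)^2\,\bar\theta^\ast.\label{eq:nr}
\end{align}
\end{subequations}
We write $\tth=\bar\theta-\bar\theta^\ast$ and $\tilde r=\bar r-\bar r^\ast$.

\subsection{Control law and stability estimate (Theorem \ref{thm:uni})}

The commanded velocity has the components $a$ and $b$, and $z$ is the angle
between it and the follower's heading:
\begin{subequations}\label{eq:law}
\begin{gather}
b=w\sin\delta+\rho\,r_\e-k_2m\delta-(1-\sigma)\,\delta\,n,\qquad
n=k_1m+w(1-\cos\delta),\label{eq:b}\\
z=\gamma-\arctan\frac ba,\qquad
E_1=\frac{a(1-\cos z)+b\sin z}{z},\qquad
E_2=\frac{a\sin z-b(1-\cos z)}{z},\label{eq:z}\\
F=(1-\sigma)\bigl(E_2-(1-\sigma)\,\delta E_1\bigr),\qquad
\chi=\sigma m^2E_1+\bd F,\qquad
g=\frac{(1-\sigma)\dot\rho}{\rho}=\frac{\dot m}{m}.\label{eq:chi}
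\end{gather}
\end{subequations}
The functions $E_1$, $E_2$ extend smoothly to $z=0$. The steering law is
\begin{equation}\label{eq:rstar}
r^\ast=r_\e+\dot\delta-\frac{\dd}{\dd t}\arctan\frac ba+(c-2g)\,z+m^2\chi .
\end{equation}
The derivatives in it are evaluated from \eqref{eq:uni} with
$u_a=\sqrt{a^2+b^2}$. Thus $r^\ast$ is a function of $(\rho,\delta,\gamma)$
and $(w,r_\e,\dot w,\dot r_\e)$.

\begin{theorem}[Unicycle docking; \citealp{kp}]\label{thm:uni}
Suppose that $w\ge w_{\min}>0$, that $w$ and $r_\e$ are bounded and
continuous, and that their derivatives are bounded and piecewise continuous.
Apply $u_a=\sqrt{a^2+b^2}$ and $r_\p=r^\ast$ to \eqref{eq:uni}. Put
$M=\rho+|\bd|+|\tth|$ and $\lambda=\min\{k_1,k_2,c\}$, and take
$0<\nu\le\lambda$. Then each initial state with $\rho(0)>0$ gives a unique
solution on $[0,\infty)$, along which $\rho>0$ and
\[
M(t)\le\kappa\bigl(M(0)\bigr)e^{-\nu t},\qquad
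|u_a-w|+|r_\p-r_\e|\le\kappa_\omega\bigl(M(0)\bigr)e^{-\nu t},
\]
with $\kappa,\kappa_\omega\in\mathcal K_\infty$ independent of the initial
state.
\end{theorem}

\section{Ship model and zero-sideslip points}\label{sec:model}

A ship with the mass-normalized surge force $\tau_u$ and yaw moment $\tau_r$
obeys
\begin{equation}\label{eq:ship}
\begin{gathered}
\dot P=(u+iv)\,e^{i\psi},\qquad\dot\psi=r,\qquad
\dot v=Y_0v+X(u)\,r,\qquad X(u)=X_0+X_1u,\\
\dot u=f_u(u,v,r)+\tau_u,\qquad\dot r=f_r(u,v,r)+\tau_r .
\end{gathered}
\end{equation}
Writing $P_\e-P_\p$ in polar coordinates gives the model of \citet{kp}. The
leader's $u_\e(t)$ and $r_\e(t)$ are given, and the second line of
\eqref{eq:ship} defines its inputs $\tau_u^\e$, $\tau_r^\e$. We write
$\tu=u_\p-u_\e$ and $\tv=v_\p-v_\e$.

\begin{assumption}\label{as:hull}
Both ships have the same $X_0$, $X_1$, $Y_0$, with $X_1<0$ and $Y_0<0$.
\end{assumption}

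The zero-sideslip point of \citet{pos} is $Z=P+q\,e^{i\psi}$, where
$q=(X(u)-iv)/Y_0$. By the sway equation,
\begin{equation}\label{eq:arm}
e^{-i\psi}\dot Z=\dot q+irq+u+iv=u+\frac{vr+X_1\dot u}{Y_0}.
\end{equation}
The right side is real. We call it $u_a$ for the follower and $w$ for the
leader. Then $Z_\p$ and $Z_\e$ are the unicycles of Section~\ref{sec:uni}. The
follower's state is described by $(\rho,\delta,\gamma,u_\p,v_\p,r_\p)$, also
at instants when $\rh=0$.

\begin{assumption}\label{as:leader}
The signals $\dot u_\e$ and $r_\e$ are continuous, and their derivatives are
bounded and piecewise continuous. At all times $0<u_m\le u_\e\le u_M$,
$|\dot u_\e|\le a_M$ and $|r_\e|\le\omega_M$. With
$X_M=\max\{|X(u_m)|,|X(u_M)|\}$,
\[
|v_\e(0)|\le\frac{X_M\omega_M}{|Y_0|},\qquad
w_{\min}:=u_m-\frac{X_M\omega_M^2}{Y_0^2}-\frac{|X_1|a_M}{|Y_0|}>0 .
\]
\end{assumption}

Since $|X(u_\e)r_\e|\le X_M\omega_M$, the sway equation preserves the bound on
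$|v_\e|$. By \eqref{eq:arm}, $w$ and $r_\e$ then satisfy the hypotheses of
Theorem~\ref{thm:uni}. Moreover,
\[
|q_\e|\le D_\e:=\frac{X_M}{|Y_0|}\sqrt{1+\frac{\omega_M^2}{Y_0^2}}\,.
\]
The two theorems for ships use the constants
\[
\mu=\min\Bigl\{\frac{Y_0}{X_1},\,-Y_0\Bigr\},\qquad
C_\rho=\max\Bigl\{1+(1+D_\e)\frac{\omega_M}{w_{\min}},\ (1+D_\e)\,\ell^2,\
\frac{|X_1|}{|Y_0|},\ \frac1{|Y_0|}\Bigr\},
\]
and a rate $\nu$ such that
\begin{equation}\label{eq:nu}
0<\nu\le\min\{\lambda,\mu\},\qquad\nu<\max\{\lambda,\mu\}.
\end{equation}
Every positive $\nu<\min\{\lambda,\mu\}$ satisfies \eqref{eq:nu}.

\section{Docking with surge speed and yaw rate inputs (Theorem \ref{thm:kin})}

\begin{theorem}[Docking of a kinematic ship; \citealp{kp}]\label{thm:kin}
Under Assumptions~\ref{as:hull} and~\ref{as:leader}, drive the follower by
\begin{equation}\label{eq:klaw}
\dot u_\p=\frac{Y_0}{X_1}\Bigl(\sqrt{a^2+b^2}-u_\p\Bigr)-\frac{v_\p r_\p}{X_1},
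\qquad r_\p=r^\ast .
\end{equation}
Put $M=\rho+|\bd|+|\tth|+|\tu|+|\tv|$ and $\lambda=\min\{k_1,k_2,c\}$, and take
$\nu$ as in \eqref{eq:nu}. Then each initial state with $\rho(0)>0$ gives a
unique solution on $[0,\infty)$, along which $\rho>0$ and
\[
M(t)\le\kappa\bigl(M(0)\bigr)e^{-\nu t},\qquad
\rh+|\theta|\le C_\rho M,\qquad
|r_\p-r_\e|\le\kappa_r\bigl(M(0)\bigr)e^{-\nu t},
\]
with $\kappa,\kappa_r\in\mathcal K_\infty$ independent of the initial state.
\end{theorem}

\section{Docking with surge force and yaw moment inputs (Theorem \ref{thm:dyn})}

\begin{theorem}[Docking of a dynamic ship; \citealp{kp}]\label{thm:dyn}
In addition to Assumptions~\ref{as:hull} and~\ref{as:leader}, suppose that
$f_u,f_r\in C^1$, that $\ddot u_\e$ and $\dot r_\e$ are continuous, and that
their derivatives are bounded and piecewise continuous. Drive the follower by
\begin{subequations}\label{eq:dlaw}
\begin{align}
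\tau_u&=-f_u+\frac{Y_0}{X_1}\Bigl(\sqrt{a^2+b^2}-u_\p\Bigr)
-\frac{v_\p r_\p}{X_1},\label{eq:tauu}\\
\tau_r&=-f_r+\dot r^\ast-(k_r-2g)(r_\p-r^\ast)+z,\label{eq:taur}
\end{align}
\end{subequations}
where $\dot r^\ast$ is evaluated along the model under \eqref{eq:tauu}. Put
\[
M=\rho+|\bd|+|\tth|+|\tu|+|\tv|+|\tilde r|,\qquad
\lambda=\min\{k_1,k_2,c,k_r\},
\]
and take $\nu$ as in \eqref{eq:nu}. Then each initial state with $\rho(0)>0$
gives a unique solution on $[0,\infty)$, along which $\rho>0$ and
\begin{subequations}\label{eq:dclaim}
\begin{align}
M(t)&\le\kappa\bigl(M(0)\bigr)e^{-\nu t},\\
\rh+|\theta|&\le C_\rho M,\\
|\tau_u-\tau_u^\e|+|\tau_r-\tau_r^\e|
&\le\kappa_\tau\bigl(M(0)\bigr)e^{-\nu t},\label{eq:dclaim3}
\end{align}
\end{subequations}
with $\kappa,\kappa_\tau\in\mathcal K_\infty$ independent of the initial
state.
\end{theorem}

Appendix~\ref{app:proof} proves the three theorems together.

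\begin{remark}[Sharpness of the rate]\label{rem:rate}
Along every solution in Theorems~\ref{thm:uni}--\ref{thm:dyn},
$e^{k_1t}\rho(t)$ has a finite positive limit (Section~\ref{app:decay}). The
rate $\nu=k_1$ is therefore attained and cannot be improved when $k_1$ is the
least gain and, for ships, $k_1<\mu$.
\end{remark}

\section{Conclusions}

Once the closed loop and its Lyapunov function are written down, the docking
theorem needs one calculation on the heading error and one linear equation for
the hulls. The proof draws on three sources.

\paragraph{The docking design.}
The feedback, the normalized errors, the closed loop \eqref{eq:target}, the
Lyapunov inequality \eqref{eq:Vdot} and the bound on the hull distance are due
to \citet{kp}. Their design builds on the nonmodular backstepping of
\citet{restrepo} and \citet{kim} and on the commanded velocity of \citet{wk}.
They also use the functions $\varpi$ and $h$ below (the latter with the
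opposite sign), and bound smooth functions that vanish at docking by a
multiple of the state. What we add is that this property passes from the
heading error to every yaw quantity in the theorem by differentiation.

\paragraph{The zero-sideslip point.}
The point and the energy of the speeds are from \citet{pos}, and \citet{kp}
apply that energy to the speed errors. It is a multiple of $|q_\p-q_\e|^2$.
In \eqref{eq:xi} the cancellation of its cross terms appears as a rotation.

\paragraph{Classical tools.}
Lemma~\ref{lem:err} is a case of the standard fact that the functions
vanishing on an invariant manifold are closed under the Lie derivative.
Reading inputs off the derivatives of an output is the viewpoint of
differential flatness \citep{flmr}. That an integrable perturbation of a decay
rate costs only a constant factor is the usual comparison argument
\citep[Chapter~9]{khalil}.

\appendix
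\numberwithin{equation}{section}

\section{Proof of Theorems \ref{thm:uni}, \ref{thm:kin} and \ref{thm:dyn}}
\label{app:proof}

We write the closed loop in a state $x$ in which it is smooth at zero range
(Section~\ref{app:loop}), express the tracking errors through $x$
(Section~\ref{app:head}), show that $x$ decays (Section~\ref{app:decay}), and
pass to the hulls (Section~\ref{app:hull}).

Let $N=1$ for Theorems~\ref{thm:uni} and~\ref{thm:kin}, and $N=2$ for
Theorem~\ref{thm:dyn}. In every case $u_a=\sqrt{a^2+b^2}$, $w\ge w_{\min}$,
and the signal $y=(w,r_\e)$ is bounded together with its first $N$
derivatives. For ships this follows from \eqref{eq:arm} and the leader's sway
equation. At a jump of $y^{(N)}$, derivatives are one-sided.

Fix $R>0$ and consider the solutions with $M(0)\le R$. We write $A\lesssim B$
if $A\le CB$ with a constant $C$ that may depend on $R$ and on the data of the
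theorem, but not on the time or on the solution. For each exponential estimate
it suffices to show that its left side is $\lesssim M(0)e^{-\nu t}$. Indeed,
the least such constant $C(R)$ is nondecreasing in $R$, so
$s\mapsto\int_s^{2s}(1+C(R))\,\dd R$ is of class $\mathcal K_\infty$ and is at
least $s\,C(s)$.

\subsection{Closed loop and error terms (Theorems \ref{thm:uni}, \ref{thm:kin}, \ref{thm:dyn})}
\label{app:loop}

For $\rho>0$ we replace $(\rho,\delta,\gamma,r_\p)$, by an invertible
triangular change of variables, with
\[
x=(\rho,\bd,\bz,\bzeta),\qquad\bz=z/m^2,\qquad\bzeta=(r_\p-r^\ast)/m^2 .
\]
Since $u_ae^{i\gamma}=(a+ib)e^{iz}=a-zE_1+i(b+zE_2)$, equations
\eqref{eq:uni}, \eqref{eq:b} and \eqref{eq:rstar} give
\[
\dot\rho=-n+zE_1,\qquad
\rho\dot\delta=-k_2m\delta-(1-\sigma)\delta n+zE_2,\qquad
\dot z=(2g-c)z-m^2(\chi+\bzeta).
\]
For $N=2$, \eqref{eq:taur} adds
$\frac{\dd}{\dd t}(r_\p-r^\ast)=(2g-k_r)(r_\p-r^\ast)+z$. By the rule
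$\frac{\dd}{\dd t}(f/m^j)=(\dot f-jgf)/m^j$,
\begin{equation}\label{eq:target}
\begin{aligned}
\dot\rho&=-n+m^2E_1\bz, &\qquad
\dot{\bd}&=-k_2(1-\sigma)\bd+F\bz,\\
\dot{\bz}&=-c\bz-\sigma m^2E_1-F\bd-\bzeta, &
\dot{\bzeta}&=-k_r\bzeta+\bz .
\end{aligned}
\end{equation}
For $N=1$ the last equation is replaced by $\bzeta=0$.

Call a function of $(x,y,\dots,y^{(j)})$ \emph{regular of order $j$} if it is
$C^\infty$ on $\{\rho\ge0,\ w>0\}$. Call it an \emph{error term} if, in
addition, it is zero whenever $x=0$. Sums and regular multiples of error terms
are error terms. With $\delta=m\bd$ and $z=m^2\bz$, the right sides of
\eqref{eq:target} are error terms of order~$0$, and so are $u_a-w$ and
\begin{equation}\label{eq:varpi}
\varpi:=\frac{\dot\rho+k_1m}{m^2}
=E_1\bz-w\,\bd^{\,2}\,\frac{1-\cos\delta}{\delta^2}.
\end{equation}
In particular $\dot\rho/\rho=(1-\sigma)(m\varpi-k_1)$ and $g$ are regular.

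\begin{lemma}\label{lem:err}
Let $f$ be an error term of order $j\le N$.
\begin{enumerate}
\item[(i)] If $|x|\lesssim1$, then $|f|\lesssim|x|$. Components of $x$ on
which $f$ does not depend may be left out of both inequalities.
\item[(ii)] If $j<N$, the derivative of $f$ along \eqref{eq:target} is an
error term of order $j+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The signals $(y,\dots,y^{(j)})$ stay in a compact subset of $\{w>0\}$, so (i)
is the mean value theorem on the segment from $0$ to $x$. For (ii),
$\dot f=\partial_xf\,\dot x+\sum_{k\le j}\partial_{y^{(k)}}f\;y^{(k+1)}$ is
regular. At $x=0$ we have $\dot x=0$, and $\partial_{y^{(k)}}f=0$ because $f$
vanishes there identically.
\end{proof}

\subsection{The heading error and its derivatives (Theorems \ref{thm:uni}, \ref{thm:kin}, \ref{thm:dyn})}
\label{app:head}

\emph{Heading.} Among regular functions of $(\rho,\bd,y)$, let $\equiv$ denote
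equality up to $m^2$ times an error term. Regular multiples of $m^3$ and of
$m\delta=m^2\bd$ are $\equiv0$. Each of $\rho$, $\delta$, $n$, $b$ is a regular
multiple of $m$, and $s-\sin s$ and $s-\arctan s$ are smooth multiples of
$s^3$. Hence, by \eqref{eq:b} and $a=w+k_1m>0$,
\[
b\equiv w\sin\delta+\rho r_\e\equiv a\delta+\rho r_\e,\qquad
\arctan\frac ba\equiv\frac ba\equiv\delta+\frac{\rho r_\e}{a}.
\]
By \eqref{eq:nth}, $m^2\bar\theta^\ast=\rho\kappa_\e-\rho r_\e/a$. Since
$\theta=\delta-z-\arctan(b/a)$, we obtain
\begin{equation}\label{eq:head}
\tth=\frac{\theta+\rho r_\e/a}{m^2}=-\bz+h(\rho,\bd,y),
\end{equation}
where $h$ is an error term. So $\tth$ and $\theta=m^2\tth-\rho r_\e/a$ are
error terms of order~$0$.

\emph{Derivatives.} By Lemma~\ref{lem:err}(ii), $r_\p-r_\e=\dot\theta$ is an
error term of order~$1$. Let $N=2$. Then $\ddot\theta$ is an error term of
order~$2$. Definition \eqref{eq:nr} says that
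$m^2\bar r=\frac{\dd}{\dd t}(m^2\bar\theta)$ and
$m^2\bar r^\ast=(\partial_t-k_1m\,\partial_\rho)(m^2\bar\theta^\ast)$.
Subtracting and using \eqref{eq:varpi},
\begin{equation}\label{eq:yaw}
\tilde r=\dot{\tth}+2g\,\tth+\varpi\,\partial_\rho(m^2\bar\theta^\ast)
=\bzeta+h_1(\rho,\bd,\bz,y,\dot y).
\end{equation}
The three summands in the middle are error terms. The variable $\bzeta$ enters
them only through the term $-\dot{\bz}$ of $\dot{\tth}$. This gives the second
equality, with an error term $h_1$.

\subsection{Decay at the least gain (Theorems \ref{thm:uni}, \ref{thm:kin}, \ref{thm:dyn})}
\label{app:decay}

At $t=0$ we have $\rho+|\bd|\le M(0)\le R$. Lemma~\ref{lem:err}(i) then gives
$|\bz|\lesssim M(0)$ from \eqref{eq:head} and next, for $N=2$,
$|\bzeta|\lesssim M(0)$ from \eqref{eq:yaw}. Thus $|x(0)|\lesssim M(0)$. Let
\[
V=\Phi+\tfrac12\bigl(\bd^{\,2}+\bz^2+\bzeta^2\bigr),\qquad
\frac{\rho^2}{2(\rho+\ell)}\le
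\Phi:=\int_0^\rho\frac{s\,\dd s}{s+\ell}\le\frac{\rho^2}{2\ell}.
\]
Along the unique maximal solution of \eqref{eq:target} in $\{\rho>0\}$ the
cross terms of $\dot V$ cancel. Since
$\sigma n\ge k_1\sigma m=k_1(1-\sigma)^2\rho^2/\ell$,
\begin{equation}\label{eq:Vdot}
\dot V=-\sigma n-k_2(1-\sigma)\bd^{\,2}-c\bz^2-k_r\bzeta^2
\le-2\lambda(1-\sigma)^2V .
\end{equation}
As $V$ is proper, $|x|\lesssim1$. The regular function $\dot\rho/\rho$ is then
bounded, so $\rho$ cannot reach zero in finite time, and the solution exists
for all $t\ge0$.

The bound $|x|\lesssim1$ also gives $|x|^2\lesssim V\lesssim|x|^2$ and
$1\lesssim1-\sigma$. By \eqref{eq:Vdot}, $x$ decays exponentially at some rate
that depends on $R$. Since $\sigma\le\rho/\ell$, it follows that
$\int_0^\infty\sigma\,\dd t\lesssim1$. Integrating \eqref{eq:Vdot} again, now
with $(1-\sigma)^2\ge1-2\sigma$,
\[
V(t)\le V(0)\exp\Bigl(-2\lambda t+4\lambda\int_0^\infty\sigma\Bigr),
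\qquad\text{so}\qquad|x(t)|\lesssim M(0)e^{-\lambda t}.
\]
By Lemma~\ref{lem:err}(i),
\begin{equation}\label{eq:all}
|f|\lesssim M(0)\,e^{-\lambda t}\qquad
\text{for each error term $f$ of order at most $N$.}
\end{equation}
This covers $\rho$, $\bd$, $\tth$, $u_a-w$ and $r_\p-r_\e$, and for $N=2$ also
$\tilde r$ and $\ddot\theta$. Theorem~\ref{thm:uni} follows. So does
Remark~\ref{rem:rate}, because
$\frac{\dd}{\dd t}\ln(e^{k_1t}\rho)=k_1+\dot\rho/\rho$ is an error term and
hence integrable.

\subsection{From the zero-sideslip points to the hulls (Theorems \ref{thm:kin}, \ref{thm:dyn})}
\label{app:hull}

\emph{Speeds.} Let $\xi=q_\p-q_\e=(X_1\tu-i\tv)/Y_0$. The difference of the
identities \eqref{eq:arm} for the two ships is
\begin{equation}\label{eq:xi}
\dot\xi+ir_\p\xi+\frac{Y_0}{X_1}\operatorname{Re}\xi-iY_0\operatorname{Im}\xi
=u_a-w-iq_\e\dot\theta .
\end{equation}
This equation is real-linear in $\xi$, with coefficients and forcing
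determined by $x(t)$ and the leader. So $u_\p$ and $v_\p$ exist and are unique
for all $t\ge0$. The term $ir_\p\xi$ is a rotation, and the next two terms
damp the real and imaginary parts of $\xi$ at rates of at least $\mu$. The
unforced equation therefore gives $\frac{\dd}{\dd t}|\xi|^2\le-2\mu|\xi|^2$.
By variation of constants, \eqref{eq:all} and \eqref{eq:nu},
\[
|\xi(t)|\lesssim M(0)\Bigl(e^{-\mu t}
+\int_0^te^{-\mu(t-s)}e^{-\lambda s}\,\dd s\Bigr)
\le M(0)\Bigl(1+\frac1{\max\{\lambda,\mu\}-\nu}\Bigr)e^{-\nu t}.
\]
Together with \eqref{eq:all}, this gives $M(t)\lesssim M(0)e^{-\nu t}$.

\emph{Hull distance.} We have
$P_\e-P_\p=Z_\e-Z_\p+\xi e^{i\psi_\p}+q_\e(e^{i\psi_\p}-e^{i\psi_\e})$, and
\eqref{eq:head} gives $|\theta|\le\ell^2|\tth|+\rho\,\omega_M/w_{\min}$. Hence
\[
\rh+|\theta|\le\rho+|\xi|+(1+D_\e)|\theta|\le C_\rho M .
\]
This completes the proof of Theorem~\ref{thm:kin}.

\emph{Inputs.} Let $N=2$. By \eqref{eq:ship}, $\tau_u-\tau_u^\e$ and
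$\tau_r-\tau_r^\e$ differ from $\dot{\tu}$ and $\ddot\theta$ by the increments
of $f_u$ and $f_r$ between the velocities of the two ships. These velocities
are $\lesssim1$ and $f_u,f_r\in C^1$, so the increments are
$\lesssim|\xi|+|\dot\theta|$. By \eqref{eq:xi},
$|\dot{\tu}|\lesssim|\xi|+|u_a-w|+|\dot\theta|$. Therefore
\[
|\tau_u-\tau_u^\e|+|\tau_r-\tau_r^\e|
\lesssim|\xi|+|u_a-w|+|\dot\theta|+|\ddot\theta|\lesssim M(0)e^{-\nu t},
\]
which gives \eqref{eq:dclaim3} and completes the proof of
Theorem~\ref{thm:dyn}.\hfill$\square$

\end{document}
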